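# A Short Proof of the Regret Bound for Misspecified Kernelized Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Maran and Szepesvári (2026) bound the regret of a domain-splitting UCB algorithm by $\widetilde{\mathcal O}(n^{(2m+\alpha)/(2m+2\alpha)}+n\varepsilon)$, where $m$ is the dimension, $\alpha$ is a smoothness parameter of the kernel, and $\varepsilon$ is the misspecification level. Their proof imports four lemmas from three papers and counts the regions by solving an allocation problem. We give a short proof whose only non-elementary input is the standard self-normalized inequality. Both terms of the regret come from one application of Hölder's inequality to a disjoint family of cubes.

We also observe that the two spectral assumptions of the original theorem, as printed, hold together only for the zero kernel. Our main argument therefore uses a weaker assumption, which we verify for every Matérn kernel. In this generality we multiply the noise part of the bonus by a constant, as the confidence lemma cited in the original proof also requires. In the offline setting, a single layer-cake identity recovers the logarithmic and polylogarithmic bounds on the Lebesgue constant.

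## 1 Introduction

A bandit algorithm that fits a slightly wrong model can lose much more than the model's error in each round. With $d$ linear features, a uniform error $\varepsilon$ can be amplified by about $\sqrt d$ (Lattimore et al., 2020). For kernels, the bound of Bogunovic and Krause (2021) amplifies it by $\sqrt{\gamma_n}$, where $\gamma_n$ is the maximum information gain.

Maran and Szepesvári (2026), henceforth MS, reduce this factor to a polylogarithm by splitting the domain. Their regret bound (MS, Theorem 4.3) is our main subject. We also reprove its offline counterpart, the bound on the Lebesgue constant (MS, Corollary 3.9 and Theorem 3.12). Each of our proofs rests on one observation.

- **Online.** Up to logarithms, a region of side $\rho$ contributes $\rho^{-\alpha/2}+\varepsilon\rho^{-\alpha}$ to the regret. Sums of such terms are dominated by the minimal regions that were split. These regions are disjoint, so they share $n$ queries and a bounded volume. Hölder's inequality between these two budgets gives the theorem.
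- **Offline.** The ridge multiplier is a logistic function of the log-eigenvalue. Integrating its $m$-th derivative expresses the population operator through partial-sum projections, and the triangle inequality gives the bound.

Table 1 compares the arguments. Sections 3 and 4 state the results, and Appendices B and C prove them.

**Table 1.** Ingredients of the two analyses.

| Step | MS | This work |
|---|---|---|
| Summing over regions | An allocation problem for the first term, and a separate count over depths for the second | One Hölder inequality for both |
| Confidence bounds | An auxiliary estimator and two imported lemmas | One error identity and the self-normalized inequality |
| Information gain and variances | Two imported lemmas | One determinant, bounded from both sides |
| Resulting $\varepsilon$ term | $n\varepsilon\log^{3/2}n$ | $n\varepsilon\log^{1/2}n$ |
| Lebesgue constant | Finite differences, multivariate Abel summation and a variation bound | One integral identity for all $m$ |

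## 2 Problem Definition

Let $\mathcal X\subseteq[-1,1]^m$ be the input space and $f:\mathcal X\to\mathbb R$ the unknown target.

**Assumption 2.1.** The kernel $k$ is continuous and positive semidefinite, and $k(x,x)\le\kappa$ for all $x$, where $\kappa\ge1$.

Continuity is the hypothesis of Mercer's theorem, which MS use throughout. They also assume stationarity, which we do not need. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and write $k_x=k(x,\cdot)$. We suppose that some $f_\star\in\mathcal H$ satisfies
$$\|f_\star\|_{\mathcal H}\le B,\qquad \|f-f_\star\|_\infty\le\varepsilon .$$

In round $t$ the learner queries $x_t$ and observes $y_t=f(x_t)+\eta_t$. Given $x_t$ and the past, the noise $\eta_t$ is centered and $R$-subgaussian. If $x_*$ is the best point of a finite competitor set, the online regret is
$$R_n=\sum_{t=1}^n\big(f(x_*)-f(x_t)\big).$$

The notation $\lesssim$ hides constants that depend only on $m$ in the offline part. In the online part they may also depend on $\kappa$ and on the parameters $\alpha,d,C,c$ of Section 4. They never depend on $n,\delta,B,R$ or $\varepsilon$.

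## 3 Offline Optimization

Suppose that the inputs are drawn from a distribution $\mathcal D$. For $\tau>0$, the population ridge operator $\mathsf P_\tau$ multiplies a Mercer eigenfunction of eigenvalue $\mu$ by $\mu/(\tau+\mu)$. MS measure the amplification of misspecification by the Lebesgue constant $\Lambda(\mathsf P_\tau)=\|\mathsf P_\tau\|_{\infty\to\infty}$.

### 3.1 Bounding the Lebesgue constant

Let $k_0(x,y)=\sum_i\mu_i\phi_i(x)\phi_i(y)$ be a one-dimensional kernel with $k_0(x,x)\le\kappa$, where the $\phi_i$ are orthonormal for a distribution $\mathcal D_0$. Following MS, we assume logarithmic spectral Lebesgue growth:
$$\sup_x\Big\|\sum_{i\le N}\phi_i(x)\phi_i(\cdot)\Big\|_{L^1(\mathcal D_0)}\le C_0\log(e+N)\qquad\text{for all }N. \tag{1}$$
For the Fourier basis, this is the classical estimate for the Dirichlet kernel.

**Theorem 3.1.** *Assume (1) and $\mu_1\ge\mu_2\ge\cdots$. For the kernel $\prod_{j=1}^m k_0(x_j,y_j)$ and the distribution $\mathcal D=\mathcal D_0^{\otimes m}$,*
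$$\Lambda(\mathsf P_\tau)\lesssim C_0^m\log^{2m-1}(e+\kappa^m/\tau).$$

Appendix B contains the proof. The case $m=1$ is Corollary 3.9 of MS, and the Fourier case is their Theorem 3.12.

## 4 Online Optimization

In this section $\mathcal X=[-1,1]^m$. A *region* of depth $\ell\ge0$ is one of the $2^{m\ell}$ dyadic subcubes $A$ of side $\rho_A=2^{1-\ell}$. Common faces are assigned so that the regions of successive depths form nested partitions. We first recall the assumptions of MS.

**Definition 4.1 (D2+ and D3).** Let $(\mu_i,\phi_i)$ be the eigenvalues and $L^2$-normalized eigenfunctions of $k$ restricted to a cube of side $\rho\le1$. Condition D2+ requires $\mu_i\le C_3\rho^\alpha i^{-s}$, and condition D3 requires $\|\phi_i\|_\infty\le C_4$. The constants $\alpha,s,C_3,C_4>0$ are the same for all cubes and all $i$.

Together these conditions are too strong. For $s>1$, Mercer's expansion gives $k(x,x)\le C_3C_4^2\rho^\alpha\sum_i i^{-s}$, and letting $\rho\to0$ gives $k=0$. To obtain a theorem about nonzero kernels, we allow finitely many directions that do not shrink with the cube.

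**Definition 4.2 (Local low rank).** The kernel has *local low rank of order $\alpha>0$* if there are constants $d$ and $C$ with the following property. On every region $A$ we can write $k=k'+k''$, where $k'$ and $k''$ are positive semidefinite, $k'$ has rank at most $d$, and $k''(x,x)\le C\rho_A^\alpha$ for all $x\in A$.

**Proposition 4.3.** *Under Assumption 2.1:*

*(a) If D2+ and D3 hold, for any $s>0$ and any finite reference measures on the cubes, then $k=0$.*

*(b) If their inequalities hold with $s>1$, even just for the indices $i>d$, then $k$ has local low rank of order $\alpha$.*

*(c) Every Matérn kernel of smoothness $\nu>0$ has local low rank of order $\alpha=2\nu$.*

See Appendix C.3 for the proof.

### 4.1 Domain splitting approach

For any region $A$, let $N_t^A$ be the number of the first $t$ queries that lie in $A$. Let $K$ be their kernel matrix, $\mathbf y$ their labels, and $\Psi(x)$ the vector of their kernel values with $x$. The regional estimate and variance are
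$$\widehat\mu_t^A(x)=\Psi(x)^\top(I+K)^{-1}\mathbf y,\qquad \sigma_t^A(x)^2=k(x,x)-\Psi(x)^\top(I+K)^{-1}\Psi(x).$$
The regional information gain $\gamma_N^A$ is the supremum of $\frac12\log\det(I+K)$ over all choices of $N$ points in $A$. For a constant $c\ge1$, define
$$\beta_t^A=cR\sqrt{\alpha m\log(4t/\delta)+1+\gamma^A_{N_{t-1}^A}}+B+\varepsilon\sqrt{N_{t-1}^A},$$
$$\mathrm{UCB}_t(A,x)=\widehat\mu_{t-1}^A(x)+\beta_t^A\sigma_{t-1}^A(x).$$

> **Algorithm 1** ($\pi$-Misspec-GPUCB of MS, with their parameters $\lambda=1$ and $b=\alpha$).
>
> Begin with the active partition $\mathcal A_1=\{\mathcal X\}$. For $t=1,\dots,n$:
>
> 1. Select $(A_t,x_t)$ maximizing $\mathrm{UCB}_t(A,x)$ over $A\in\mathcal A_t$ and $x\in A$, and observe $y_t$.
> 2. If $N_t^{A_t}\ge\rho_{A_t}^{-\alpha}$, form $\mathcal A_{t+1}$ by splitting $A_t$ into its $2^m$ children. Otherwise keep $\mathcal A_{t+1}=\mathcal A_t$.

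**Theorem 4.4.** *In the setting of Section 2, let $\delta\in(0,1)$ and suppose that one of the following holds:*

*(i) $k$ satisfies D2+ and D3, and $c=1$;*

*(ii) $k$ has local low rank of order $\alpha$, and $c\ge3\max\{1,1/\alpha\}$.*

*Then, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_n\lesssim\sqrt{\log(en)}\,\Big[\Big(B+R\sqrt{\log(en/\delta)}\Big)\,n^{\frac{2m+\alpha}{2m+2\alpha}}+n\varepsilon\Big].$$

The proof occupies Appendices C.1 and C.2. Case (i) is Theorem 4.3 of MS, with exactly their hypotheses and their bonus. Case (ii) is the substantive statement, and its proof makes no use of Proposition 4.3(a). For Matérn kernels, $\gamma_n=\Theta(n^{m/(m+2\nu)})$ (Janz et al., 2026), so case (ii) gives the intended rate $\widetilde{\mathcal O}(\sqrt{\gamma_n n}+n\varepsilon)$.

**The constant $c$.** MS justify their bonus by Lemma 5 of Janz et al. (2020). In our notation, the noise term of that lemma is
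$$R\sqrt{2\big(\gamma+1+\log(4(t+1)^{m/\alpha}/\delta)\big)},$$
where $\gamma$ is the regional information gain. This can exceed the term printed in MS by a constant factor, and $c$ restores that factor. Using $c>1$ amounts to running their algorithm with the conservative noise parameter $cR$. We make no claim about $c=1$ for nonzero kernels.

## 5 Conclusions

The regret bound for domain splitting follows from the usual optimistic estimate in each region and one deterministic inequality for dyadic cubes. The kernel enters only through an approximation of bounded rank on each cube, so no bound on eigenfunctions is needed. Offline, one integral identity handles monotone spectra in all dimensions. We have not revisited the finite-sample offline bounds or the lower bound of MS.

## A Related Work

**Misspecification amplification.** The results reproved here are due to MS, as is the insight that splitting controls misspecification. The enlargement of the bonus by $\varepsilon\sqrt N$ comes from Bogunovic and Krause (2021), and Lemma C.3 contains their estimate in operator form. Our offline proof shares two ingredients with MS: condition (1) and differentiation in logarithmic coordinates. It removes the passage through finite differences.

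**Adaptive partitions.** The splitting algorithm originates with Janz et al. (2020), and the threshold $\rho^{-\alpha}$ with Vakili and Olkhovskaya (2023). Janz et al. and MS bound the number of regions by optimizing an allocation of queries across depths. Sinclair et al. (2020) use a linear program for a similar purpose. Lemma C.1 replaces this step. Using Hölder's inequality to balance volume against an additive set function is a classical device in adaptive approximation; see Birman and Solomyak (1967) and Davydov et al. (2019, Section 2).

**Local information gain.** Lemma C.2 combines the determinant identity of Srinivas et al. (2010) with the decomposition into a finite-rank part and a tail used by Vakili et al. (2021). Zheng (2026, Appendix C.2) and Wang (2026, Appendix D.2) obtain local bounds of this kind by approximating Fourier features with polynomials. Proposition 4.3(c) uses the same method, and we include its proof for completeness. An erratum in Janz et al. (2020) already notes that the Matérn eigenvalue estimate behind D2+ omits an asymptotic error term, and refers to Janz (2022, Chapter 4) for a repair.

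## B Proofs of Section 3

**Proof of Theorem 3.1.** Let $S(v)=1/(1+e^{-v})$. Since $S'=S(1-S)$, every derivative $S^{(j)}$ with $j\ge1$ is $S'$ times a polynomial in $S$. As $0<S'(v)\le e^{-|v|}$, it follows that $|S^{(j)}(v)|\lesssim e^{-|v|}$ for $1\le j\le m$.

Discard the zero eigenvalues, and put $a=\log(\kappa^m/\tau)$ and $u_i=\log(\kappa/\mu_i)$. The sequence $u_i$ is non-decreasing. Also $u_i\ge\log i$, because $i\mu_i\le\sum_j\mu_j\le\kappa$. Integrating one variable at a time gives
$$\frac{\mu_{i_1}\cdots\mu_{i_m}}{\tau+\mu_{i_1}\cdots\mu_{i_m}}=S\Big(a-\sum_j u_{i_j}\Big)=\int_{\mathbb R_+^m}S^{(m)}\Big(a-\sum_jv_j\Big)\prod_j\mathbf 1\{u_{i_j}\le v_j\}\,dv.$$

Let $G_M$ be the integral kernel of $\mathsf P_\tau$ truncated to the indices $i_1,\dots,i_m\le M$. Summing the identity over these indices yields
$$G_M(x,y)=\int_{\mathbb R_+^m}S^{(m)}\Big(a-\sum_jv_j\Big)\prod_jD_{v_j}(x_j,y_j)\,dv,\qquad D_v=\sum_{i\le M:\ u_i\le v}\phi_i\otimes\phi_i .$$

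The sum defining $D_v$ runs over an initial segment of length at most $e^v$. By (1), its $L^1$ norm in the second variable is at most $2C_0(1+v)$. Substituting $t=\sum_jv_j$, we obtain
$$\|G_M(x,\cdot)\|_{L^1(\mathcal D)}\lesssim C_0^m\int_0^\infty e^{-|a-t|}(1+t)^m\,t^{m-1}\,dt\lesssim C_0^m(1+a_+)^{2m-1}.$$
Here $a_+=\max\{a,0\}$, and the last step uses $1+t\le(1+a_+)(1+|a-t|)$.

For bounded $g$, we have $\mathsf P_\tau g(x)=\lim_M\int G_M(x,y)g(y)\,d\mathcal D(y)$. Since $1+a_+\le2\log(e+\kappa^m/\tau)$, the theorem follows. ∎

## C Proofs of Section 4

Write $\widetilde{\mathcal A}_n=\bigcup_{t\le n}\mathcal A_t$ for the regions that are ever active. We use one external result.

**Self-normalized inequality** (Abbasi-Yadkori, 2013, Corollary 3.5; Whitehouse et al., 2023, Theorem 1). *Let $(g_t)$ be a predictable sequence in a separable Hilbert space. Let $(\eta_t)$ be adapted, conditionally centered and conditionally $R$-subgaussian. Put $V_t=I+\sum_{r\le t}g_r\otimes g_r$. For any $\delta'\in(0,1)$, with probability at least $1-\delta'$,*
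$$\Big\|V_t^{-1/2}\sum_{r\le t}\eta_rg_r\Big\|\le R\sqrt{\log\det V_t+2\log(1/\delta')}\qquad\text{for all }t\ge0. \tag{2}$$

### C.1 Preliminary results

The first lemma is the key step. It holds for every sequence of queries and does not involve the kernel.

**Lemma C.1.** *(a) If $A\in\mathcal A_t$, then $N_t^A\lesssim\rho_A^{-\alpha}$.*

*(b) For $p\in\{\alpha/2,\alpha\}$,*
$$\sum_{A\in\widetilde{\mathcal A}_n}\rho_A^{-p}\lesssim n^{\frac{m+p}{m+\alpha}}.$$

*Proof.* The regions containing $A$ have sides $\rho_A,2\rho_A,4\rho_A,\dots$, so
$$\sum_{A'\supseteq A}\rho_{A'}^{-p}\le\frac{\rho_A^{-p}}{1-2^{-p}}. \tag{3}$$

(a) A region $A'$ is selected at most $\lceil\rho_{A'}^{-\alpha}\rceil\le(1+2^\alpha)\rho_{A'}^{-\alpha}$ times, since by then it has been split. Every query counted by $N_t^A$ was made by selecting some $A'\supseteq A$. Apply (3) with $p=\alpha$.

(b) Let $\mathcal S$ be the set of regions split during the $n$ rounds, and let $\mathcal M$ be its minimal elements under inclusion. The members of $\mathcal M$ are disjoint, and each contains at least $\rho_A^{-\alpha}$ queries. Counting queries and volume gives
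$$\sum_{A\in\mathcal M}\rho_A^{-\alpha}\le n,\qquad\sum_{A\in\mathcal M}\rho_A^{m}\le2^m .$$

The root $\mathcal X$ is split in round one, and every other member of $\widetilde{\mathcal A}_n$ is a child of a member of $\mathcal S$. Every member of $\mathcal S$ contains a member of $\mathcal M$. Hence, by (3),
$$\sum_{A\in\widetilde{\mathcal A}_n}\rho_A^{-p}\le(1+2^{m+p})\sum_{A\in\mathcal S}\rho_A^{-p}\lesssim\sum_{A\in\mathcal M}\rho_A^{-p}.$$

With $\theta=(m+p)/(m+\alpha)\in(0,1]$, Hölder's inequality gives
$$\sum_{A\in\mathcal M}\rho_A^{-p}=\sum_{A\in\mathcal M}(\rho_A^{-\alpha})^\theta(\rho_A^m)^{1-\theta}\le n^\theta\,2^{m(1-\theta)}.\qquad∎$$

The next two lemmas are the usual estimates for kernel UCB, applied within one region.

**Lemma C.2.** *Suppose that $k$ has local low rank of order $\alpha$. If $t\le n$ and $A\in\mathcal A_t$, then*
$$\sum_{r\le t:\ x_r\in A}\sigma_{r-1}^A(x_r)^2\le2(1+\kappa)\,\gamma^A_{N_t^A}\lesssim\log(en).$$

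*Proof.* Let $K$ be the kernel matrix of the queries in the sum. Taking successive Schur complements gives $\det(I+K)=\prod_r\big(1+\sigma_{r-1}^A(x_r)^2\big)$. The first inequality follows because $u\le(1+\kappa)\log(1+u)$ on $[0,\kappa]$.

For the second, take any $N$ points of $A$ and write their kernel matrix as $K'+K''$, following Definition 4.2. Concavity of $\log\det$ gives
$$\log\det(I+K'+K'')\le\log\det(I+K')+\operatorname{tr}\big((I+K')^{-1}K''\big)\le d\log(1+\kappa N)+CN\rho_A^\alpha.$$
Here we used that $K'$ has rank at most $d$ and trace at most $\kappa N$, and that $(I+K')^{-1}\preceq I$. For $N=N_t^A$ we have $N\le n$, and $N\rho_A^\alpha\lesssim1$ by Lemma C.1(a). ∎

**Lemma C.3.** *Let $c\ge3a$, where $a=\max\{1,1/\alpha\}$. With probability at least $1-\delta$,*
$$|\widehat\mu_{t-1}^A(x)-f_\star(x)|\le\beta_t^A\sigma_{t-1}^A(x)\qquad\text{for all }t\le n,\ A\in\mathcal A_t,\ x\in A.$$

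*Proof.* For each fixed region $A$, of depth $\ell$, apply (2) to $g_r=\mathbf 1\{x_r\in A\}k_{x_r}$ with failure probability $\delta_A=\delta\,2^{-(m+1)\ell-1}$. These probabilities sum to $\delta$ over all regions. We work on the event that none of the inequalities fails.

Let $A\in\mathcal A_t$. Either $A$ is the root or its parent, of side $2^{2-\ell}$, has been split. In both cases $2^{\alpha(\ell-2)}\le t$. Thus $2^\ell\le(4t)^a$, and $\log(1/\delta_A)\le3ma\log(4t/\delta)$.

Put $N=N_{t-1}^A$. Let $\Phi:\mathcal H\to\mathbb R^N$ evaluate a function at the past queries in $A$, and let $V=I+\Phi^*\Phi$. Since $K=\Phi\Phi^*$, the ridge formulas read
$$\widehat\mu_{t-1}^A=V^{-1}\Phi^*\mathbf y,\qquad\sigma_{t-1}^A(x)=\|V^{-1/2}k_x\|.$$

Write $\mathbf y=\Phi f_\star+\boldsymbol\eta+\boldsymbol\xi$, where $\boldsymbol\eta$ is the noise and $\|\boldsymbol\xi\|_\infty\le\varepsilon$. Then
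$$\widehat\mu_{t-1}^A(x)-f_\star(x)=\big\langle V^{-1/2}k_x,\ V^{-1/2}(\Phi^*\boldsymbol\eta+\Phi^*\boldsymbol\xi-f_\star)\big\rangle .$$

Both $V^{-1/2}\Phi^*$ and $V^{-1/2}$ have norm at most one. Therefore $\|V^{-1/2}\Phi^*\boldsymbol\xi\|\le\varepsilon\sqrt N$ and $\|V^{-1/2}f_\star\|\le B$. For the noise, (2) and $\det V=\det(I+K)$ give
$$\|V^{-1/2}\Phi^*\boldsymbol\eta\|\le R\sqrt{2\gamma_N^A+6ma\log(4t/\delta)}\le cR\sqrt{\gamma_N^A+\alpha m\log(4t/\delta)},$$
where the last step uses $a\ge1$ and $a\alpha\ge1$. The three norms sum to at most $\beta_t^A$, and Cauchy–Schwarz gives the claim. ∎

### C.2 Regret bound

**Proof of Theorem 4.4.** In case (i), Proposition 4.3(a) gives $\mathcal H=\{0\}$. Then $|f|\le\varepsilon$, so $R_n\le2n\varepsilon$.

In case (ii), work on the event of Lemma C.3. Some active region contains $x_*$, so the selection rule gives $f_\star(x_*)\le\mathrm{UCB}_t(A_t,x_t)$. Hence
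$$f(x_*)-f(x_t)\le2\varepsilon+2\beta_t^{A_t}\sigma_{t-1}^{A_t}(x_t).$$

Put $L=B+R\sqrt{\log(en/\delta)}$ and fix $A\in\widetilde{\mathcal A}_n$. Apply Lemmas C.1(a) and C.2 at the last round $t\le n$ in which $A$ is active. Since $\gamma_N^A$ is non-decreasing in $N$, they show that:

- $\beta_t^A\lesssim L+\varepsilon\rho_A^{-\alpha/2}$ whenever $A$ is active;
- $A$ is selected $\lesssim\rho_A^{-\alpha}$ times;
- the variances at these selections sum to $\lesssim\log(en)$.

By Cauchy–Schwarz,
$$\sum_{t:\ A_t=A}\beta_t^A\sigma_{t-1}^A(x_t)\lesssim\sqrt{\log(en)}\,\big(L\rho_A^{-\alpha/2}+\varepsilon\rho_A^{-\alpha}\big).$$

Summing over $A$ and using Lemma C.1(b) with $p=\alpha/2$ and $p=\alpha$ gives
$$R_n\lesssim\sqrt{\log(en)}\,\Big(L\,n^{\frac{m+\alpha/2}{m+\alpha}}+n\varepsilon\Big).\qquad∎$$

### C.3 The assumptions on the kernel

**Proof of Proposition 4.3.** (a) Suppose that $k(x,x)>0$ for some $x$. On every sufficiently small cube $A\ni x$, continuity gives $k\ge k(x,x)/2$ on $A\times A$. Let $\rho$ be the side of $A$, and let $v>0$ be its mass under the reference measure.

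Testing the integral operator on the constant function shows that its largest eigenvalue is at least $v\,k(x,x)/2$. The corresponding eigenfunction satisfies $1=\int\phi^2\le C_4^2v$ by D3. Now D2+ gives $k(x,x)\le2C_3C_4^2\rho^\alpha$, which fails for small $\rho$. So $k$ vanishes on the diagonal, and hence everywhere.

(b) On a region of side at most one, let $k'$ consist of the first $d$ terms of Mercer's expansion. Then $k''(x,x)\le C_3C_4^2\rho_A^\alpha\sum_{i>d}i^{-s}$. On the root, take $k'=0$ and $C\ge\kappa$.

(c) A Matérn kernel has the form $k(x,y)=\int\cos\langle\omega,x-y\rangle\,w(\omega)\,d\omega$, where $w$ is integrable and $0\le w(\omega)\le C_w|\omega|^{-m-\alpha}$ with $\alpha=2\nu$. Fix a region of center $z$ and side $\rho$, and let $\psi_x(\omega)=e^{\mathrm i\langle\omega,x-z\rangle}$. Regard complex $L^2(w)$ as a real Hilbert space by taking the real part of its inner product. Then $k(x,y)=\langle\psi_x,\psi_y\rangle$.

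Let $q=\lfloor\nu\rfloor$. Let $\Pi$ be the orthogonal projection onto the real span of the functions $(\mathrm i\omega)^{\mathbf j}\mathbf 1\{|\omega|\le1/\rho\}$, over multi-indices $|\mathbf j|\le q$. Its rank is at most $\binom{m+q}{m}$. Define
$$k'(x,y)=\langle\Pi\psi_x,\Pi\psi_y\rangle,\qquad k''(x,y)=\langle(I-\Pi)\psi_x,(I-\Pi)\psi_y\rangle .$$

For $x$ in the region, approximate $\psi_x$ by its Taylor polynomial of degree $q$ on $|\omega|\le1/\rho$, and by zero elsewhere. This approximant lies in the range of $\Pi$. Its error is at most $(\sqrt m\,\rho|\omega|)^{q+1}$ on the first set and equals one on the second. Therefore
$$k''(x,x)\le m^{q+1}C_w\int_{\mathbb R^m}\frac{\min\{1,(\rho|\omega|)^{2q+2}\}}{|\omega|^{m+\alpha}}\,d\omega=\rho^\alpha\,m^{q+1}C_w\int_{\mathbb R^m}\frac{\min\{1,|u|^{2q+2}\}}{|u|^{m+\alpha}}\,du .$$
The last integral is finite because $0<\alpha<2q+2$. ∎
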